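# Nonlinear simplicial decomposition: Worst-case rates, partial acceleration, and finite termination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear simplicial decomposition (NSD) generates a column from a quadratic subproblem, prolongs it to the boundary of the feasible set, and minimizes over the convex hull of the columns kept. It was designed to outperform the underlying line search method, and was expected to lose finite convergence. We examine both expectations for exactly solved master problems. Rates refer to convex functions with a Lipschitz gradient, and the lower bounds use dimensions that grow with the iteration count $t$.

On general feasible sets, the worst-case error is at least of order $1/t$ for Frank–Wolfe, Newton, diagonal Newton and constant-parameter projection columns, however many are kept. If the initial level set stays away from the relative boundary, projection columns with a safe step length, all retained, give the rate $t^{-5/3}$, and this exponent is sharp.

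On a polytope, NSD with uniformly positive definite subproblems and no column dropping terminates finitely for every continuous variational inequality whose solutions are non-degenerate and lie in the relative interior of one face. Weak sharpness is not needed. For strongly convex objectives, columns with zero weight may be dropped. With retained projection columns and a start in the optimal face $F^*$ close to the minimizer, at most $4\dim F^*$ iterations are needed.

Finally, moving the centre of the projection gives the optimal rate $1/t^2$ on every compact convex set, even if the master problem is only a line search.

**Key words:** Column generation, simplicial decomposition, prolongation, worst-case complexity, acceleration, conjugate gradients, finite convergence, variational inequalities.

## 1 Introduction

### 1.1 Origin of the questions

Simplicial decomposition (SD) alternates between a linear subproblem, which yields an extreme point of the feasible set, and a restricted master problem (RMP) over the convex hull of the points stored ([Hol74, vHo77, HLV87]). Larsson, Patriksson and Rydergren [LPR97] replaced the linear subproblem by a nonlinear one. Its solution need not be a boundary point, so it is *prolonged* along the search direction before it is stored. The resulting method, NSD, is the main instance of the column generation framework of García, Marín and Patriksson [GMP03].

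The latter paper proves asymptotic convergence and finite identification of the optimal face. It proves finite convergence under weak sharpness, which forces the whole optimal face to be optimal. It leaves two basic questions open.

The first concerns speed. The authors suggest that the multidimensional search may improve on the line search method from which the columns come, but they give no rate. Is there a gain, and does the prolongation contribute to it?

The second concerns exactness. SD is finite on a polytope because there are finitely many extreme points. The authors expect NSD to lose this property in general. Does it?

### 1.2 Earlier work

For SD, the dimension-free rate is $1/t$, and no method that only combines the answers of a linear subproblem does better ([Jag13]).

Without constraints, minimization over the span of all gradients attains the optimal rate $1/t^2$, and suitable low-dimensional searches suffice ([NeY83, NaZ05, DrT20, NGGD21]). These analyses use the orthogonality of the new gradient to the space searched, together with an unrestricted gradient step. In NSD the search region is a bounded convex hull, and the gradient step may be infeasible.

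With constraints, optimal rates are attained by methods that evaluate the gradient at prescribed averages or at points found by root finding ([Nes04, CML17]). In column generation it is evaluated at the solution to the RMP. Subspace and conjugate gradient steps for constrained problems remain an active subject (e.g., [ChY26, ScS26]), but we know of no sharp rate for NSD.

### 1.3 Results

Section 3 shows that the RMP gives no gain in the worst case. This holds for each of the four subproblems listed in [GMP03], with a constant parameter in the projection subproblem, and for every column dropping rule.

Section 4 treats problems whose initial level set stays away from the relative boundary. There the unmodified method, with projection columns and no dropping, accelerates from $t^{-1}$ to exactly $t^{-5/3}$. No momentum term or step length schedule is involved.

Section 5 shows that finite convergence is not lost on polytopes. If the subproblems are uniformly positive definite and the columns are retained, the regularity conditions under which [GMP03] identifies the optimal face already imply termination. Near a non-degenerate minimizer of a strongly convex function, and within the optimal face, NSD with projection columns has both classical guarantees of the conjugate gradient method. The objective need not be quadratic.

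Section 6 removes the obstruction of Section 3 by changing the point that is projected. The resulting method has the optimal rates on every compact convex set, under every dropping rule, and generates its columns from the gradients at the RMP solutions alone.

## 2 The method

We study the problem

$$\underset{x\in X}{\text{minimize}}\ f(x), \tag*{[CDP$(f,X)$]}$$

where $X\subset\mathbb R^n$ is non-empty, compact and convex, with diameter $D$.

Let $\mathcal F(\mu,L)$ be the class of $\mu$-strongly convex functions on $\mathbb R^n$ with an $L$-Lipschitz gradient. We allow $\mu=0$, and put $\kappa:=L/\mu$ when $\mu>0$. For iterates $x^t$ we write

$$g^t:=\nabla f(x^t),\qquad h_t:=f(x^t)-f(x^*),\qquad R:=\|x^0-x^*\|,$$

where $x^*$ is the minimizer nearest to $x^0$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 The algorithm

**Table 1: The NSD algorithm**

---

0. (*Initialization*): Choose $x^0\in X$. Let $X^0:=\{x^0\}$ and $t:=0$.
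1. (*Column generation*): Stop if $x^t$ is a solution. Otherwise, let $\hat y^t$ minimize $\langle g^t,y-x^t\rangle+\frac12\langle H_t(y-x^t),y-x^t\rangle$ over $X$.
2. (*Prolongation*): Let $y^t:=x^t+\ell(\hat y^t-x^t)$, with $\ell$ as large as $y^t\in X$ permits.
3. (*Set augmentation*): Choose a compact convex set $X^{t+1}$ with $[x^t,y^t]\subseteq X^{t+1}\subseteq\operatorname{conv}(X^t\cup\{y^t\})$.
4. (*Restricted master problem*): Let $x^{t+1}$ minimize $f$ over $X^{t+1}$. Increase $t$ by one and return to Step 1.

---

The four *standard subproblems* are:

- Frank–Wolfe, $H_t=0$;
- projection, $H_t=\gamma I$ with $\gamma>0$;
- Newton, $H_t=\nabla^2f(x^t)$;
- diagonal Newton, $H_t=\operatorname{diag}\nabla^2f(x^t)$.

A *dropping rule* is any deterministic rule for Step 3 that depends on the columns, the iterates, and the values and gradients of $f$ at the iterates. The smallest choice of $X^{t+1}$ gives a line search. The largest is referred to as *no dropping*.

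The optimality condition for the RMP is

$$\langle g^t,z-x^t\rangle\ge0,\qquad z\in X^t. \tag{1}$$

### 2.2 The basic rates

The following standard estimates use only the segment $[x^t,y^t]$.

**Proposition 2.1** (Line search rates). *Let $f\in\mathcal F(\mu,L)$, and let the dropping rule be arbitrary.*

(a) *If $H_t=LI$, then $h_t\le 2LD^2/(t+2)$ for $t\ge1$.*

(b) *If $\underline\gamma I\preceq H_t\preceq\overline\gamma I$ with $\underline\gamma>0$, then $h_{t+1}\le(1-\theta\zeta)h_t$, where $\theta:=\min\{1,\underline\gamma/L\}$ and $\zeta:=\min\{1,\mu/\overline\gamma\}$.*

**Proof.** Let $\nu_t$ be the optimal value in Step 1. The step $\theta(\hat y^t-x^t)$ gives $h_{t+1}\le h_t+\theta\nu_t$. Inserting $y=x^t+\lambda(x^*-x^t)$ in the subproblem gives

$$\nu_t\le-\lambda h_t+\tfrac12\lambda(\lambda\overline\gamma-\mu)\|x^t-x^*\|^2,\qquad\lambda\in[0,1].$$

For (b), take $\lambda=\zeta$. For (a), take $\lambda=2/(t+2)$ and use induction. ∎

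### 2.3 An interpolation lemma

Our examples prescribe values and gradients at finitely many points. The next lemma is a strict form of the interpolation theorem of Taylor, Hendrickx and Glineur [THG17]. We include their construction because we also need the Hessians.

**Lemma 2.2** (Interpolation). *Let $(x^j,g^j,f_j)$ be a finite family with distinct points $x^j$, and put*

$$\mathcal D_{ij}:=f_i-f_j-\langle g^j,x^i-x^j\rangle .$$

*Suppose that, for some $\alpha,\beta>0$,*

$$\|x^i-x^j\|^2\le\alpha\mathcal D_{ij},\qquad\|g^i-g^j\|^2\le\beta\mathcal D_{ij},\qquad i\ne j. \tag{2}$$

*Let $\mu:=1/(2\alpha)$ and $L:=\beta+\mu$. Then some $f\in\mathcal F(\mu,L)$ satisfies $f(x^j)=f_j$, $\nabla f(x^j)=g^j$, and $\nabla^2f=LI$ near each $x^j$.*

**Proof.** Put $\tilde f_j:=f_j-\frac\mu2\|x^j\|^2$ and $\tilde g^j:=g^j-\mu x^j$. For these data, $\tilde{\mathcal D}_{ij}\ge\frac34\mathcal D_{ij}>0$. Since $\langle g^i-g^j,x^i-x^j\rangle=\mathcal D_{ij}+\mathcal D_{ji}$, we also have $\|\tilde g^i-\tilde g^j\|\le\|g^i-g^j\|$. Hence

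$$\tilde{\mathcal D}_{ij}>\|\tilde g^i-\tilde g^j\|^2/(2\beta),\qquad i\neq j.$$

This says that, near $\tilde g^j$, only the $j$th term attains the maximum in

$$\Phi(p):=\max_j\Big\{\langle p,x^j\rangle-\tilde f_j+\tfrac1{2\beta}\|p-\tilde g^j\|^2\Big\}.$$

The function $\Phi$ is $(1/\beta)$-strongly convex, so its conjugate $\Phi^*$ belongs to $\mathcal F(0,\beta)$. Near $x^j$ the conjugate equals $\tilde f_j+\langle\tilde g^j,x-x^j\rangle+\frac\beta2\|x-x^j\|^2$. Take $f:=\Phi^*+\frac\mu2\|\cdot\|^2$. ∎

## 3 The worst case on general feasible sets

In this section, points are written $x=(v,w)\in\mathbb R\times\mathbb R^{T+2}$, and $e_0,\dots,e_{T+1}$ are the unit vectors of the second factor. Progress is measured by $v$. Every column that increases $v$ also introduces a new coordinate of $w$, and the sign constraints on the old coordinates stop the prolongation.

### 3.1 One column per iteration

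**Theorem 3.1** (No acceleration). *Fix $L,D>0$, an integer $T\ge1$, a dropping rule, and one of the standard subproblems, with any constant $\gamma$ in the projection case. There are a polytope $X\subset\mathbb R^{T+3}$ of diameter $D$, a point $x^0\in X$, and a function $f\in\mathcal F(0,L)$, twice differentiable near the iterates, such that*

$$h_T\ge cLD^2/T .$$

**Proof.** Put $N:=10^4T$. By scaling, it suffices to treat $L=339$ and $D=\sqrt3N$, for every $\gamma\ge0$. Here $\gamma=0$ stands for Frank–Wolfe. Let

$$X:=[0,N]\times\Big\{w\ge0\ \Big|\ \sum_iw_i\le N\Big\},\qquad x^0:=(0,e_0),\qquad s:=\min\{\max\{1/\gamma,1\},N\}.$$

*An auxiliary run.* Let $\tilde f(v,w):=-v+\frac12\|w\|^2$. Given $x^t=(v_t,w^t)$, define

$$f_t:=\tilde f(x^t),\qquad g^t:=(-1,\,w^t-e_{t+1}),\qquad y^t:=(\min\{v_t+s,N\},\,se_{t+1}). \tag{3}$$

Apply the dropping rule to these data, and let $x^{t+1}$ minimize $\tilde f$ over the resulting set $X^{t+1}$. We first bound the progress of this run, and then show that it is a run of NSD.

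Write $P_t:=-f_t$ and $E_t:=\|w^t\|^2\le s^2$, and let

$$\sigma_t:=\langle\nabla\tilde f(x^t),x^t-y^t\rangle=\min\{s,N-v_t\}+E_t\le2s^2 .$$

The step length $\sigma_t/(2s^2)$ towards $y^t$ gives the first inequality in

$$\frac{\sigma_t^2}{4s^2}\le P_{t+1}-P_t\le\lambda\sigma_t-\frac{\lambda^2s^2}2\le\frac{\sigma_t^2}{2s^2}. \tag{4}$$

Here $x^{t+1}=(1-\lambda)z+\lambda y^t$ with $z\in X^t$. The second inequality follows from the optimality of $x^t$ on $X^t$ and the identity $w^{t+1}_{t+1}=\lambda s$. In particular,

$$w^{t+1}_{t+1}\ge\sigma_t/(4s). \tag{5}$$

We claim that

$$P_t\le N/2\quad\text{and}\quad\sigma_t\ge s/2,\qquad t\le T. \tag{6}$$

*The case $s>N/100$.* The $v$-coordinate of each column is at most $100s$. Hence $v_t\le100\sum_{i=1}^tw^t_i$, and

$$P_t\le\sum_{i=1}^t\Big(100w_i^t-\tfrac12(w_i^t)^2\Big)\le5000t\le N/2 .$$

Also, $\sigma_t\ge\min\{s,N-P_t\}\ge s/2$.

*The case $s\le N/100$.* We prove $E_t\le38s$ by induction, starting from $E_0=1$. Suppose that the bound holds for all $l<t$. By (4), $P_l\le800T$ for $l\le t$. For $l<t$ it follows that $v_l=P_l+E_l/2\le0.27N$, so that $\sigma_l=s+E_l$.

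Assume that $E_t=bs$ with $b>38$. Let $\lambda_l$ be the weight of $y^l$ in $x^t$, and let $\lambda_*$ be that of $x^0$. Then

$$\tfrac12E_t=v_t-P_t\le s-\lambda_*P_t+\sum_{l<t}\lambda_l(v_l-P_t),\qquad v_l-P_t=\tfrac12E_l-(P_t-P_l)\le\tfrac12E_t .$$

Call $l$ *high* if $v_l-P_t>\frac12E_t-2s$. Since $-P_t\le\frac12\le\frac12E_t-2s$, the high indices have total weight at least $\frac12$.

A high index satisfies $P_t-P_l<2s$ and $E_l>(b-4)s$. By (4), the latter gives $P_{l+1}-P_l\ge(b-3)^2/4$. There are therefore at most $8s/(b-3)^2$ high indices. The Cauchy–Schwarz inequality yields

$$bs=E_t\ge s^2\sum_l\lambda_l^2\ge s(b-3)^2/32,$$

which is false for $b>38$. This completes the induction and proves (6). It also shows that $v_t\le0.27N$ for all $t\le T$ in this case.

*The objective.* Add the data $x^*:=(N,0)$, $g^*:=(-1,0)$, $f_*:=-N$. By (5) and (6), $\|w^i-w^j\|\ge\frac18$ for distinct $i,j\in\{0,\dots,T,*\}$. From (3),

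$$\mathcal D_{ij}\ge\tfrac12\|w^i-w^j\|^2,\qquad\|g^i-g^j\|\le\|w^i-w^j\|+\sqrt2\le13\|w^i-w^j\| .$$

Thus (2) holds with $\alpha=384N^2$ and $\beta=338$. Let $f$ be the function given by Lemma 2.2. It is strictly convex, and $x^*$ is its minimizer on $X$. The set $X^t$ lies in the hyperplane $w_{t+1}=0$, so (1) holds and $x^t$ is the solution to the RMP for $f$.

It remains to identify the columns. We have

$$x^t-g^t/\gamma=\big(v_t+1/\gamma,\ (1-1/\gamma)w^t+e_{t+1}/\gamma\big).$$

If $\gamma\ge1$, then $s=1$ and this point is feasible. The prolongation ends at $y^t$, where the old coordinates vanish. If $\gamma<1$, the subproblem solution is already $y^t$, and it cannot be prolonged because $w^t\neq0$. Finally, the Hessian at each iterate is a multiple of $I$ exceeding $I$, so both Newton subproblems reduce to the case $\gamma\ge1$.

Hence the auxiliary run is the run of NSD, and $h_T=N-P_T\ge N/2$. ∎

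### 3.2 Several columns per iteration

Using all the subproblems together does not help either. The next example also shows that the linear rate in Proposition 2.1 has the right order, even when the optimal face is an edge.

**Theorem 3.2** (No acceleration of the linear rate). *Let $\kappa\ge801$ and $T\ge1$. There are a polytope $X\subset\mathbb R^{T+3}$, a function $f\in\mathcal F(\mu,L)$ with $L/\mu=\kappa$, and a point $x^0$ with the following property.*

*Suppose that each iteration generates finitely many prolonged columns from the standard subproblems, with arbitrary values of $\gamma$, and that none is dropped. Suppose that at least one of them is a Newton column or a projection column with $\gamma\ge L/50$. Then*

$$h_t=\Big(1-\frac{200}{\kappa-1}\Big)^{2t}h_0>0,\qquad t\le T.$$

**Proof.** Put $N:=(\kappa-1)/200\ge4$, $q:=1-1/N$ and $\pi:=\frac32\sum_{i=0}^{T+1}q^ie_i$. Let

$$X:=[-N,N]\times\Big\{w\ge0\ \Big|\ \sum_iw_i\le2N\Big\}.$$

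For $0\le j\le T$, define

$$x^j:=q^j(-N,\,2e_j),\qquad g^j:=\Big(-q^j,\ \pi+\tfrac12q^je_j-\tfrac72q^{j+1}e_{j+1}\Big),\qquad f_j:=\tfrac12(N+7)q^{2j}.$$

Add $x^*:=0$, $g^*:=(0,\pi)$, $f_*:=0$, and read $q^*$ as zero. Direct calculation gives, for $i\ne j$,

$$\mathcal D_{ij}=\tfrac N2(q^i-q^j)^2+\tfrac12(q^{2i}+q^{2j}),$$

with an additional term $7q^{2i}$ if $i=j+1$. Moreover,

$$\|x^i-x^j\|^2=N^2(q^i-q^j)^2+4(q^{2i}+q^{2j}),\qquad\|g^i-g^j\|^2\le(q^i-q^j)^2+25(q^{2i}+q^{2j}).$$

Lemma 2.2, with $\alpha=2N$ and $\beta=50$, gives a function $f$ with $L/\mu=200N+1=\kappa$. Its minimizer on $X$ is $x^*$.

The $w$-part of $g^t$ has the entry $2q^t$ in position $t$, the entry $-2q^{t+1}$ in position $t+1$, and positive entries elsewhere. Put $s:=1/\gamma\in(0,\infty]$. If $s\le1$, which includes the Newton cases, the prolonged column at $x^t$ is $x^{t+1}$. If $s>1$, it is $x^{t+1}+(\xi,\eta e_{t+1})$, where

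$$\xi=\min\{(s-1)q^t,\ N+Nq^{t+1}\},\qquad\eta=\min\{2(s-1)q^{t+1},\ 2N-2q^{t+1}\}.$$

In all cases $\frac32\eta\ge\xi$. For $j>t$ we therefore have

$$\langle g^j,(\xi,\eta e_{t+1})\rangle\ge q^j\big(\tfrac32\eta-\xi\big)\ge0 .$$

For $i<j$,

$$\langle g^j,x^i-x^j\rangle=Nq^j(q^i-q^j)+3q^{2i}-4q^{2j}\ge q^{2j}(1/q-1)\ge0 .$$

By induction, $x^j$ belongs to $X^j$ and satisfies (1) there. It is thus the $j$th iterate. ∎

## 4 Acceleration through prolongation

In the examples above, the prolongation is blocked almost at once. We now consider the opposite situation.

**Assumption 4.1** (Room for prolongation). *The set $\{x\in X\mid f(x)\le f(x^0)\}$ has distance at least $\delta>0$ from the relative boundary of $X$. Further, $H_t=\gamma_tI$ with $\gamma_t\ge L/2$, and no column is dropped.*

### 4.1 The rate

**Theorem 4.2** (Partial acceleration). *Let $f\in\mathcal F(\mu,L)$, and let Assumption 4.1 hold.*

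(a) *For $t\ge1$,*

$$h_t\le CLR^2\Big(\frac1{t^2}+\frac{(R/\delta)^{2/3}}{t^{5/3}}\Big).$$

(b) *If $\mu>0$ and $0<\varepsilon<1$, then $h_t\le\varepsilon h_0$ whenever*

$$t\ge C\Big(\kappa^{3/5}(R/\delta)^{2/5}+\sqrt\kappa\,\log(2/\varepsilon)\Big).$$

**Proof.** By restricting $f$ to the affine hull of $X$, we may assume that $X$ is full-dimensional. The level set $\{x\in\mathbb R^n\mid f(x)\le f(x^0)\}$ is convex and does not meet the boundary of $X$, so it lies in $X$. It contains both $x^t-g^t/\gamma_t$ and $x^t-g^t/L$. Consequently,

$$y^t=x^t-\ell_t\frac{g^t}{\|g^t\|}\ \text{ with }\ \ell_t\ge\delta,\qquad h_t-h_{t+1}\ge\frac{\|g^t\|^2}{2L}. \tag{7}$$

For $j>t$, apply (1) at $x^j$ with $z=y^t$, and use convexity:

$$\langle g^j,g^t\rangle\le\frac{\|g^t\|}{\ell_t}\langle g^j,x^t-x^j\rangle\le\frac{\|g^t\|}\delta\,(h_t-h_j). \tag{8}$$

This takes the place of the orthogonality used in unconstrained subspace methods. Its error term is small precisely when progress is slow.

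*Halving the error.* Suppose that $h_\tau\le2h$, and that $\|x^\sigma-x^*\|\le\rho$ for some $\sigma\le\tau$. Put $Q:=L\rho^2/h$, and assume that $Q\ge1$. We show that the error is at most $h$ after at most

$$17Q^{1/2}+16Q^{3/5}(\rho/\delta)^{2/5} \tag{9}$$

further iterations.

Consider a window $W$ of $k$ consecutive iterations $t\ge\tau$, all with $h_t>h$. Let $\Delta$ be the total decrease of $f$ in these iterations. By (7),

$$\sum_{t\in W}\|g^t\|^2\le2L\Delta,\qquad\sum_{t\in W}\|g^t\|\le\sqrt{2Lk\Delta}.$$

Since $x^\sigma\in X^t$, (1) and convexity give $\langle g^t,x^\sigma-x^*\rangle\ge h$. Summing over $W$ and using (8),

$$\frac{k^2h^2}{\rho^2}\le\Big\|\sum_{t\in W}g^t\Big\|^2\le2L\Delta+\frac{2(k-1)\Delta}\delta\sqrt{2Lk\Delta}. \tag{10}$$

Choose

$$K:=\min\{Q^{1/2},(Q\delta/\rho)^{2/5}\},\qquad k:=\max\{1,\lfloor K\rfloor\},\qquad\Delta_0:=\frac{k^2h}{4Q}.$$

The left-hand side of (10) equals $4L\Delta_0$. Either $k=1$ or $k^{5/2}\le Q\delta/\rho$, and in both cases $(k-1)\sqrt{2Lk\Delta_0}\le L\delta$. Thus (10) forces $\Delta\ge\Delta_0$.

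There can be at most $2h/\Delta_0=8Q/k^2$ disjoint windows of this kind. The number of iterations is at most $k+8Q/k$. Since $K/2\le k\le Q^{1/2}$, this proves (9).

*Summation.* As $\nabla f(x^*)=0$, we have $h_0\le LR^2/2$. For (a), apply (9) with $\rho=R$ and $Q=4,8,\dots,2^J$. The error $2^{-J}LR^2$ is reached within

$$C\big(2^{J/2}+2^{3J/5}(R/\delta)^{2/5}\big)$$

iterations, which gives (a).

For (b), use the targets $h=h_0/2,\,h_0/4,\dots$. By strong convexity we may take $\rho=\min\{R,2\sqrt{h/\mu}\}$, so that $1\le Q\le4\kappa$. The first term of (9) is at most $34\sqrt\kappa$ per halving. The factor $Q^{3/5}\rho^{2/5}$ grows geometrically while $\rho=R$, and decreases geometrically afterwards. Its sum is at most $C\kappa^{3/5}R^{2/5}$. ∎

**Remark 4.3** (Both ingredients are needed). Without Step 2, and with $\gamma=L$, the algorithm on a one-dimensional Huber function is gradient descent, whose worst-case error is of order $LR^2/t$. With Step 2 but only a line search, it is steepest descent, which needs order $\kappa\log(1/\varepsilon)$ iterations on suitable quadratics. □

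### 4.2 The exponents are sharp

**Theorem 4.4** (Sharpness). *For every integer $B\ge16$ there are a polytope $X$ of dimension $O(B^3)$, a function $f\in\mathcal F(\mu,L)$ with $\kappa=384B^5$, and a point $x^0$, for which the level set condition in Assumption 4.1 holds with $\delta\ge D/96$. For every choice of parameters $\gamma_t\ge L/2$, NSD with projection columns and no dropping satisfies*

$$h_t\ge\tfrac18h_0\ge cLD^2/B^5,\qquad t\le B^3/2 .$$

*Hence neither $t^{-5/3}$ nor $\kappa^{3/5}$ can be improved in Theorem 4.2.*

The run will consist of blocks. Within a block, the gradients are orthogonal and each step makes little progress, as in the classical examples of Nemirovski and Yudin [NeY83]. The last step of a block reaches the far face of the convex hull, and the pattern starts again in new coordinates.

**Proof.** Put

$$k:=B^2,\qquad S:=8k^2,\qquad R:=BS=8B^5,\qquad a_b:=(1-1/B)^b,\qquad s_i:=S-4ki .$$

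The indices range over $0\le b\le\lfloor B/2\rfloor$ and $0\le i<k$. Then $a_b\ge\frac12$ and $s_i>S/2$.

Fix a unit vector $e$. For each $b$, choose orthogonal vectors $u_{b,0},\dots,u_{b,k-1}$ of squared length $k$ with sum $ke$. For different $b$, let their components orthogonal to $e$ lie in mutually orthogonal subspaces. Thus $\langle u_{b,i},e\rangle=1$, and $\langle u_{b,i},u_{b',i'}\rangle=1$ for $b\ne b'$. Define $p_b:=-Ra_be$ and

$$x^{b,i}:=p_b+4ka_b\sum_{l<i}u_{b,l},\qquad y^{b,i}:=x^{b,i}+a_bs_iu_{b,i},$$

$$g^{b,i}:=-a_bu_{b,i},\qquad f_{b,i}:=a_b^2(R/2-ki).$$

Add $x^*:=0$, $g^*:=0$, $f_*:=0$. We show that iterate number $bk+i$ is $x^{b,i}$.

*The objective.* We verify (2) with $\alpha=6R$ and $\beta=2$. Let $(x,g,f)$ and $(x',g',f')$ be the data with indices $(b,i)$ and $(b',i')$. Write $a:=a_b$, $a':=a_{b'}$ and $\mathcal D:=f'-f-\langle g,x'-x\rangle$.

If $b=b'$, then $\mathcal D=a^2k(i-i')$ for $i'<i$, and $\mathcal D=a^2\big(4k^2-k(i'-i)\big)$ for $i'>i$. In both cases $\mathcal D\ge a^2k|i-i'|$, while

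$$\|x-x'\|^2=16a^2k^3|i-i'|,\qquad\|g-g'\|^2=2a^2k .$$

If $b\ne b'$, then $|a-a'|\ge1/(2B)$, and

$$\mathcal D=\tfrac R2(a-a')^2+a^2ki+a'(4a-a')ki'\ \ge\ \tfrac R2(a-a')^2+\tfrac k4(i+i')\ \ge\ k .$$

In this case

$$\|x-x'\|^2\le3R^2(a-a')^2+48k^3(i+i')\le6R\,\mathcal D,\qquad\|g-g'\|^2\le2k .$$

For a pair formed by $x$ and $x^*$, in either order, $\mathcal D\ge a^2R/4$. Here $\|x\|^2\le a^2(R+4k^2)^2\le\frac32a^2R^2$ and $\|g\|^2=a^2k$.

Thus (2) holds. Let $\hat f\ge0$ be the function given by Lemma 2.2, let $Z$ be the convex hull of the data points, and put

$$f:=\hat f+\tfrac12\operatorname{dist}(\cdot,Z)^2 .$$

This function has the prescribed values and gradients. It belongs to $\mathcal F(\mu,L)$ with $\mu=1/(12R)$ and $L=4$.

*The feasible set.* Let $\Pi$ be a polytope between the balls of radii $2R$ and $3R$ about the origin, and let

$$X:=\{x\in\Pi\mid\langle u_{b,i},x-p_b\rangle\le a_bks_i\ \text{ for all }(b,i)\}. \tag{11}$$

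Each right-hand side exceeds $BR/4$. On the segment $[p_0,0]$, each left-hand side is at most $R$. Since $\|u_{b,i}\|=B$, the set $X$ contains the $(R/8)$-neighbourhood of this segment.

The level set of $f(p_0)=R/2$ lies within $\sqrt R\le R/32$ of $Z$. The set $Z$ lies within $4k^2\le R/32$ of the segment. We may therefore take $\delta=R/16\ge D/96$.

*The columns.* We have

$$\|y^{b,i}-p_b\|^2\le k\big(16k^2i+s_i^2\big)\le kS^2=R^2,\qquad\langle e,y^{b,i}\rangle=\langle e,p_{b+1}\rangle. \tag{12}$$

In particular $y^{b,i}\in\Pi$. In its own constraint in (11), $y^{b,i}$ gives equality. In the other constraints of block $b$, the left-hand side is $0$ or $4k^2a_b$. In those of other blocks, it is at most $R$. Hence $y^{b,i}$ is the point at which the ray from $x^{b,i}$ along $-g^{b,i}$ leaves $X$. By (7), it is the prolonged column.

*The master problems.* For $i<k-1$, the point $x^{b,i+1}$ lies in $[x^{b,i},y^{b,i}]$. To see that $x^{b+1,0}=p_{b+1}$ is available at the end of the block, solve the triangular system

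$$s_l\lambda_l+4k\sum_{i>l}\lambda_i=8k,\qquad l=k-1,\dots,0 .$$

Backward induction gives $0<\lambda_l<2/k$. Summing the equations gives $\sum_l\lambda_l=1$. Comparing the coefficients of $u_{b,l}$ gives

$$\sum_l\lambda_ly^{b,l}=p_b+a_bSe=p_{b+1}.$$

Finally, we check (1) at $x^{b,i}$. If $z$ is an earlier column of the same block, then $\langle g^{b,i},z-x^{b,i}\rangle=0$. If $z$ is $x^0=p_0$ or a column of an earlier block, then (12) gives

$$\langle g^{b,i},z-x^{b,i}\rangle=a_b\langle e,p_b-z\rangle\ge0 .$$

By strict convexity, the iterates are as claimed. They include all $t\le B^3/2$, and $f_{b,i}\ge R/16=h_0/8$. Since $LD^2\le144R^2$, the theorem follows. ∎

## 5 Finite termination

In this section $X$ is a polytope. We treat the more general problem of finding $x^*\in X$ with

$$\langle M(x^*),x-x^*\rangle\ge0,\qquad x\in X, \tag*{[VIP$(M,X)$]}$$

where $M:X\to\mathbb R^n$ is continuous. In Table 1 we put $g^t:=M(x^t)$, and let $x^{t+1}$ be any solution to VIP$(M,X^{t+1})$. Inequality (1) remains valid. We count $x^0$ among the columns.

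**Assumption 5.1** (Regularity). *There is a face $F^*$ of $X$ such that every solution $x^*$ lies in the relative interior of $F^*$ and satisfies $\langle M(x^*),y-x^*\rangle>0$ for all $y\in X\setminus F^*$.*

This is the polyhedral form of the geometric regularity and non-degeneracy assumed in [GMP03, Theorem 4.15]. It holds whenever the solution is unique and non-degenerate.

### 5.1 Termination without weak sharpness

By *zero-weight dropping* we mean that $X^{t+1}$ is spanned by $y^t$ and the columns that have positive weight in $x^t$.

**Theorem 5.2** (Finite termination). *Let Assumption 5.1 hold, and let $\underline\gamma I\preceq H_t\preceq\overline\gamma I$ with $\underline\gamma>0$. Then NSD stops at a solution after finitely many iterations in each of the following cases.*

(a) *No column is dropped.*

(b) *Zero-weight dropping is used, and $M=\nabla f$ with $f\in\mathcal F(\mu,L)$, $\mu>0$.*

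Part (a) requires no monotonicity of $M$. The theorem does not conflict with [GMP03, Example 4.17], whose columns do not come from such a subproblem. The first two steps of the proof follow the usual identification argument ([BuM88, GMP03]).

**Proof.** Suppose that the run is infinite.

*Cluster points.* Let $(x^t,\hat y^t,H_t)\to(\bar x,\bar y,H)$ along a subsequence. We first note that

$$\langle M(\bar x),\bar y-\bar x\rangle\ge0 .$$

In case (a), this follows by passing to the limit in $\langle g^j,\hat y^t-x^j\rangle\ge0$, $j>t$. In case (b), $\bar x$ is the solution, by Proposition 2.1.

The optimality condition for the subproblem gives

$$\langle M(\bar x)+H(\bar y-\bar x),z-\bar y\rangle\ge0,\qquad z\in X.$$

Taking $z=\bar x$ shows that $\bar y=\bar x$, and then $\bar x$ is a solution. Thus $\hat y^t-x^t\to0$, and every cluster point of $\{x^t\}$ is a solution. By Assumption 5.1,

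$$\liminf_{t\to\infty}\,\langle g^t,p-x^t\rangle>0\quad\text{for each }p\in X\setminus F^*. \tag{13}$$

*Identification.* The point $\hat y^t$ minimizes over $X$ the linear function with gradient $g^t+H_t(\hat y^t-x^t)$. By (13), for large $t$ no vertex outside $F^*$ does so. Hence $\hat y^t\in F^*$. As $F^*$ is a face, also $y^t\in F^*$.

Only finitely many columns therefore lie outside $F^*$. By (1), a column $p$ with positive weight in $x^t$ satisfies

$$\langle g^t,p-x^t\rangle=0. \tag{14}$$

Together with (13), this shows that $x^t\in F^*$ for large $t$. If $F^*$ is a vertex, we already have a contradiction.

*The columns stay far away.* Let $\delta>0$ be the distance from the compact solution set to the relative boundary of $F^*$. Let $P$ be the orthogonal projector onto the subspace parallel to $F^*$, and put $d^t:=\hat y^t-x^t\ne0$.

For large $t$, the point $\hat y^t$ is in the relative interior of $F^*$, so $Pg^t=-PH_td^t$. Hence $Pg^t\ne0$, and $u^t:=Pg^t/\|Pg^t\|$ satisfies

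$$\langle u^t,d^t\rangle\le-(\underline\gamma/\overline\gamma)\|d^t\| .$$

The prolongation reaches the relative boundary of $F^*$, so $\|y^t-x^t\|\ge\delta/2$. Thus, for all large $t$,

$$\langle u^t,y^t-x^t\rangle\le-\eta,\qquad\eta:=\underline\gamma\delta/(2\overline\gamma). \tag{15}$$

*Case* (a). For large $j>t$, (1) gives $\langle u^j,y^t-x^j\rangle\ge0$. By compactness, $j>t$ can be chosen with $(u^j,x^j)$ arbitrarily close to $(u^t,x^t)$. This contradicts (15).

*Case* (b). The retained columns lie in the hyperplane (14), and $y^t$ does not. Each $X^t$ is therefore a simplex, as in [GMP03, Theorem 3.6].

Order its vertices by age. By (15), there is $\eta'>0$, independent of $t$, such that each vertex has distance at least $\eta'$ from the affine hull of its predecessors. (The finitely many early columns only affect the value of $\eta'$.) An $r$-simplex with this property has volume at least $(\eta')^r/r!$, so its altitudes are at least $(\eta')^r/D^{r-1}$. The barycentric coordinates in the simplices $X^t$ are thus uniformly Lipschitz.

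Let $\lambda^t$ be the weight vector of $x^t$, indexed by all columns ever generated. Since $x^t$ and $x^{t+1}$ both lie in $X^{t+1}$,

$$\|\lambda^{t+1}-\lambda^t\|_1\le\Lambda\|x^{t+1}-x^t\|$$

for some constant $\Lambda$. By Proposition 2.1 and strong convexity, the right-hand side is summable. So $\lambda^t$ converges in $\ell^1$ to a probability vector which represents $x^*$ and has at most $n+1$ positive entries.

The corresponding columns have positive weight for all large $t$. Hence $x^*\in X^t$, and so $x^t=x^*$. This is a contradiction. ∎

### 5.2 The number of iterations near a solution

For projection columns, the compactness argument can be replaced by a count that is linear in the dimension of the face.

**Theorem 5.3** (Length of the final phase). *Let $H_t=\gamma_tI$ with $\gamma_t>0$, and let no column be dropped. Let $F^*$ be a face of dimension $d\ge1$, and let $x^*\in F^*$ have distance $\delta>0$ from its relative boundary. Then at most $4d-2$ non-terminal iterations satisfy*

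$$x^t\in F^*,\qquad\hat y^t\in\operatorname{rint}F^*,\qquad\|x^t-x^*\|\le\rho:=\frac\delta{4d+1}.$$

**Proof.** In such an iteration, $y^t=x^t-\ell_tu^t$, where $u^t$ is as above and $\ell_t\ge\delta-\rho=4d\rho$. For two such iterations $t<j$, (1) gives

$$\langle u^j,u^t\rangle\le\frac{\|x^t-x^j\|}{\ell_t}\le\frac1{2d}=:\epsilon .$$

We apply the degree-two bound for spherical codes ([DGS77]). Take $N$ of these unit vectors, with Gram matrix $(G_{ij})$. This matrix is positive semidefinite, with trace $N$ and rank at most $d$. Hence $\sum G_{ij}\ge0$ and $\sum G_{ij}^2\ge N^2/d$. The off-diagonal terms in the following sum are non-positive, so

$$\frac{N^2}{2d}\le\sum_{i,j}(G_{ij}+1)(G_{ij}-\epsilon)\le2(1-\epsilon)N .$$

Thus $N\le4d-2$. ∎

**Corollary 5.4** (Local conjugate gradient behaviour). *Let $M=\nabla f$ with $f\in\mathcal F(\mu,L)$, $\mu>0$, and let Assumption 5.1 hold with $\dim F^*\ge1$. Let $H_t=LI$, with no dropping. If $x^0\in F^*$ is sufficiently close to $x^*$, then*

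(a) *$h_t\le\varepsilon h_0$ for $t\ge C\sqrt\kappa\log(2/\varepsilon)$ and $0<\varepsilon<1$;*

(b) *$x^t=x^*$ for some $t\le4\dim F^*-2$.*

**Proof.** By descent and strong convexity, all iterates stay close to $x^*$. The identification argument above then gives $\hat y^t\in\operatorname{rint}F^*$ in every iteration. By induction, all columns and iterates lie in $F^*$. Theorem 5.3 gives (b). The run is also a run of NSD on $F^*$, so Theorem 4.2(b), with $R/\delta$ small, gives (a). ∎

The order in (b) is best possible. On a quadratic, the iterates lie in translated Krylov spaces, and a generic instance needs at least $\dim F^*$ iterations.

## 6 An optimal column generation method

We return to a general compact convex set $X$. The columns of NSD depend on the past only through $x^t$. In Table 2 they are instead obtained by dual averaging ([Nes09]), with the latest gradient used as a prediction of the next ([RaS13]).

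Such predictions are known to give acceleration when the gradient is evaluated at prescribed averages ([WaA18, Cut19, KLBC19]). The observation here is that any exact RMP can replace the averaging, because it bounds the prediction error by the decrease in the objective.

**Table 2: An accelerated column generation algorithm**

---

0. (*Initialization*): Choose $x^0\in X$, and let $t:=0$.
1. (*Column generation*): Let $y^t$ minimize $\psi_t(y)+a_{t+1}\langle g^t,y\rangle$ over $X$.
2. (*Set augmentation*): Choose any compact convex set $X^{t+1}$ with $[x^t,y^t]\subseteq X^{t+1}\subseteq X$.
3. (*Restricted master problem*): Let $x^{t+1}$ minimize $f$ over $X^{t+1}$. Increase $t$ by one and return to Step 1.

---

We consider two choices of $a_t$ and $\psi_t$.

*Rule A* ($L$ and $\mu\ge0$ known). Let

$$A_t:=\frac1L+\sum_{i=1}^ta_i,\qquad\beta_t:=1+\mu\sum_{i=1}^ta_i,\qquad a_{t+1}:=\sqrt{A_t\beta_t/L},$$

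$$\psi_t(y):=\tfrac12\|y-x^0\|^2+\sum_{i=1}^ta_i\Big(\langle g^i,y-x^i\rangle+\tfrac\mu2\|y-x^i\|^2\Big).$$

*Rule B* (only $D$ known). Let

$$a_t:=t,\qquad S_t^2:=\sum_{i=1}^ti^2\|g^i-g^{i-1}\|^2,\qquad\beta_t:=S_t/D,$$

$$\psi_t(y):=\tfrac{\beta_t}2\|y-x^0\|^2+\sum_{i=1}^ta_i\langle g^i,y-x^i\rangle .$$

In both cases $\psi_t$ has Hessian $\beta_tI$. Step 1 is therefore one Euclidean projection, or a linear subproblem if $\beta_t=0$.

**Theorem 6.1** (Optimal rates). *Let $f\in\mathcal F(\mu,L)$. For every choice of sets in Table 2 and every $T\ge1$, Rule A gives*

$$h_T\le\frac{h_0+LR^2/2}{\max\big\{(1+2T/5)^2,\ (1+\sqrt{\mu/L})^T\big\}},$$

*and Rule B gives $h_T\le102\,LD^2/T^2$.*

**Proof.** Functions in $\mathcal F(0,L)$ satisfy ([Nes04, Theorem 2.1.5])

$$f(x)-f(z)-\langle\nabla f(z),x-z\rangle\ge\|\nabla f(x)-\nabla f(z)\|^2/(2L).$$

Applying (1) at $x^{t+1}$ to the points $y^t$ and $x^t$ therefore gives

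$$\langle g^{t+1},y^t-x^{t+1}\rangle\ge0,\qquad\|g^{t+1}-g^t\|^2\le2L(h_t-h_{t+1}). \tag{16}$$

Let $\psi_t^*:=\min_X\psi_t$, so that $\psi_0^*=0$. Put $\omega_t:=a_{t+1}\|g^{t+1}-g^t\|$. For $y\in X$ and $r:=\|y-y^t\|$, the first inequality in (16) and the definition of $y^t$ give

$$\psi_{t+1}(y)\ge\psi_t(y)+a_{t+1}\langle g^{t+1},y-y^t\rangle\ge\psi_t^*+\tfrac12\beta_tr^2-\omega_tr. \tag{17}$$

*Rule A.* By (16) and (17),

$$\psi_{t+1}^*\ge\psi_t^*-\frac{\omega_t^2}{2\beta_t}\ge\psi_t^*-A_t(h_t-h_{t+1}).$$

Summation by parts and strong convexity yield

$$A_Th_T-A_0h_0-\sum_{t=1}^Ta_th_t\le\psi_T^*\le\psi_T(x^*)\le\frac{R^2}2-\sum_{t=1}^Ta_th_t .$$

Thus $b_Th_T\le h_0+LR^2/2$, where $b_t:=LA_t$. We have $b_0=1$ and $\beta_t\ge\max\{1,\mu A_t\}$. Hence

$$b_{t+1}\ge b_t+\sqrt{b_t}\ge\big(\sqrt{b_t}+\tfrac25\big)^2,\qquad b_{t+1}\ge\big(1+\sqrt{\mu/L}\big)b_t,$$

which proves the first bound.

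*Rule B.* Since $r\le D$ and $S_{t+1}^2=S_t^2+\omega_t^2$, (17) gives

$$\psi_t^*-\psi_{t+1}^*\le D\min\Big\{\frac{\omega_t^2}{2S_t},\,\omega_t\Big\}\le2D(S_{t+1}-S_t),$$

where the minimum is read as $\omega_t$ if $S_t=0$. Put $\Gamma:=\sum_{t=1}^Tth_t$. Comparison with $\psi_T(x^*)\le\frac12DS_T-\Gamma$ shows that $\Gamma\le\frac52DS_T$. By (16),

$$S_T^2\le L^2D^2+2L\sum_{t=2}^Tt^2(h_{t-1}-h_t)\le L^2D^2+8L\Gamma .$$

These two inequalities imply $\Gamma\le51LD^2$. Since $\{h_t\}$ is non-increasing, $\Gamma\ge T^2h_T/2$. ∎

The orders $1/T^2$ and $\sqrt\kappa\log(1/\varepsilon)$ are the optimal ones for first-order methods in high dimension ([NeY83, Nes04]).

Two cases remain open. Theorems 3.1 and 3.2 do not cover a single projection column per iteration whose parameter oscillates between large and small values. They also do not exclude a gain for Newton columns when the Hessian has a prescribed Lipschitz constant.
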